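# A Short Proof of the Central Limit Theorem for the Realized Joint Laplace Transform of Volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Jiang, Liu and Meng (2025) obtained a functional stable central limit theorem for the realized joint Laplace transform of two volatilities, computed from overlapped high-frequency increments. We give a short, self-contained proof of this theorem, including the consistency of the covariance estimator. Itô's formula turns the estimation error directly into a stochastic integral, so neither a Taylor expansion around frozen volatilities nor a blocking argument is needed. The same proof covers the estimator with non-overlapped increments. It also works under weaker hypotheses: the spot variances may be arbitrary semimartingales, the correlation may be any progressively measurable process, and no moment conditions are required.

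## 1. Introduction

Volatility is not observed, but high-frequency prices carry information about its distribution. Todorov and Tauchen (2012) showed that an average of cosines of rescaled returns estimates the empirical Laplace transform of the spot variance. Li, Todorov and Tauchen (2013) estimated the corresponding occupation time. For two assets $X$ and $Y$, Feng et al. (2025) introduced estimators of the empirical joint Laplace transform
$$
\mathcal L_T(u,v)=\int_0^T e^{-u(\sigma_s^X)^2-v(\sigma_s^Y)^2}\,ds ,
$$
and used them to test whether the two volatilities are independent. Christensen et al. (2026) study the same dependence through copulas.

The main result of Feng et al. (2025), their Theorem 2, is a functional stable central limit theorem for the estimator with overlapped increments. Its proof follows Todorov and Tauchen (2012) in freezing the volatilities, and splits the resulting error into nine terms. It then handles the overlap by big and small blocks, verifies the conditions of a stable limit theorem for triangular arrays, and regroups the error terms for tightness. The general theory of Jacod and Protter (2012, Section 11.2) offers another route to the finite-dimensional limits. That theory asks the whole volatility matrix to be an Itô semimartingale, whereas the correlation here need not have any regularity.

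Our proof rests on one exact identity and one averaging lemma. The identity writes the normalized error as an integral with a bounded, explicit integrand, plus a remainder whose size is the square root of the sampling interval. Tightness can be read off from it. The overlap only means that two sines, instead of one, appear in the integrand at each time. The averaging lemma, which needs no rate of convergence, then removes the drift and the leverage term, identifies the covariance, and gives the consistency of its estimator.

The ingredients have precedents. Applying Itô's formula to a constant-volatility expectation, evaluated at a stochastic volatility, is a device from option pricing; see Alòs (2012). Podolskij and Yoshida (2016) embed high-frequency functionals of Brownian motion in continuous martingales by the Clark–Ocone formula. Lemma 1 below is the usual localization and removal of jumps. Lemma 3 is a law of large numbers of the type found in Jacod and Protter (2012) and Duembgen and Podolskij (2015). Lemma 4 is a bounded version of the theorem of Rootzén (1980); see also Lindberg and Rootzén (2013). All the lemmas are proved here.

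Section 2 gives the model and the estimators, Section 3 states the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2. Setup

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Let $B=(W^X,W^\star)$ be a two-dimensional $(\mathcal F_t)$-Brownian motion, and put $dW^Y=\rho\,dW^X+\sqrt{1-\rho^2}\,dW^\star$. The prices are
$$
Z_t=Z_0+\int_0^t b^Z_s\,ds+\int_0^t\sigma^Z_s\,dW^Z_s+J^Z_t,\qquad Z=X,Y,
$$
where $b^Z$, $\sigma^Z$ and $\rho$ are progressively measurable and $|\rho|\le1$. We write $c^Z=(\sigma^Z)^2$ and $c=(c^X,c^Y)$.

**Assumption 1.** *Almost surely, $\int_0^T|b^Z_s|\,ds<\infty$. The process $J^Z$ is adapted and càdlàg, its jumps are absolutely summable on $[0,T]$, and it is the sum of its jumps.*

**Assumption 2.** *The processes $c^X$ and $c^Y$ are semimartingales.*

Both follow from the hypotheses of Feng et al. (2025). There, $\rho$ is deterministic, $b^Z$ is càdlàg, and $\sigma^Z$ is an Itô semimartingale, so its square is a semimartingale. Their jump part is the integral of a function $\delta^Z$ against a Poisson measure, and their Assumption 1 gives $\mathbb E\int_0^T\!\int|\delta^Z(s,z)|\,\nu^Z(dz)\,ds<\infty$. The jumps are therefore summable. If the Poisson measure is read as compensated, the compensator can be moved into $b^Z$.

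The prices are observed at the times $t_i=i\Delta_n$, $0\le i\le n=\lfloor T/\Delta_n\rfloor$, where $\Delta_n\to0$. With $\Delta_i^nZ=Z_{t_i}-Z_{t_{i-1}}$ and $\Delta^n_0Z=0$, define
$$
\xi_i(u,v)=\cos\frac{\sqrt{2u}\,\Delta_i^nX+\sqrt{2v}\,\Delta_{i+1}^nY}{\sqrt{\Delta_n}},\qquad
\chi_i^Z(u)=\cos\frac{\sqrt{2u}\,\Delta_i^nZ}{\sqrt{\Delta_n}} .
$$
The non-overlapped and overlapped estimators of $\mathcal L_T(u,v)$ are
$$
V_n(u,v)=2\Delta_n\sum_{i=1}^{\lfloor n/2\rfloor}\xi_{2i-1}(u,v),\qquad
U_n(u,v)=\Delta_n\sum_{i=1}^{n-1}\xi_i(u,v).
$$

## 3. Asymptotic results

We first explain the idea. Suppose that there is no drift, there are no jumps, and $c$ is constant. At a time between $t_{i-1}$ and $t_{i+1}$, the conditional expectation of $\xi_i$ has the form $e^{-w\cdot c}\cos\phi$. Here $\phi$ is the part of the argument of the cosine seen so far, and $2w\cdot c$ is the variance of the part still to come.

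In the general model we keep this expression and insert the *current* value of $c$. The resulting process still starts at $e^{-uc^X-vc^Y}$ and ends at $\xi_i$. The terms of order $1/\Delta_n$ in its Itô differential still cancel exactly.

In the theorems, $\mathcal C(\mathbb R_+^2)$ carries the local uniform topology. Stable convergence means convergence in law under $\mathbb P(\,\cdot\mid\Omega_0)$ for every $\Omega_0\in\mathcal F$ of positive probability, the limit being defined on an extension of the space. Given $(u,v)$, $(u',v')$ and a time $s$, we abbreviate
$$
x=\sqrt u\,\sigma^X_s,\quad y=\sqrt v\,\sigma^Y_s,\quad \bar x=\sqrt{u'}\,\sigma^X_s,\quad \bar y=\sqrt{v'}\,\sigma^Y_s,\quad D=e^{-(x^2+y^2+\bar x^2+\bar y^2)} .
$$

**Theorem 1.** *Under Assumptions 1 and 2, $\Delta_n^{-1/2}(V_n-\mathcal L_T)$ converges stably in $\mathcal C(\mathbb R_+^2)$ to a process which, given $\mathcal F$, is centered Gaussian with covariance*
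$$
\Gamma=\int_0^T 2D\,\{\cosh(2x\bar x+2y\bar y)-1\}\,ds .
$$
*For all $(u,v,u',v')\in\mathbb R^4_+$, this covariance is the limit in probability of*
$$
\tilde\Gamma_n=4\Delta_n\sum_{i=1}^{\lfloor n/2\rfloor}\big\{\xi_{2i-1}(u,v)\,\xi_{2i-1}(u',v')-\xi_{2i-1}(u+u',v+v')\big\}.
$$

The main theorem concerns the overlapped estimator.

**Theorem 2.** *Under Assumptions 1 and 2, $\Delta_n^{-1/2}(U_n-\mathcal L_T)$ converges stably in $\mathcal C(\mathbb R_+^2)$ to a process which, given $\mathcal F$, is centered Gaussian with covariance*
$$
\Gamma=\int_0^T D\,\{\cosh(2x\bar x+2y\bar y)+\cosh(2\bar xy\rho_s)+\cosh(2x\bar y\rho_s)-3\}\,ds .
$$
*For all $(u,v,u',v')\in\mathbb R^4_+$, this covariance is the limit in probability of*
$$
\begin{aligned}
\tilde\Gamma_n={}&\Delta_n\sum_{i=1}^{n-1}\big\{\xi_i(u,v)\,\xi_i(u',v')-3\,\xi_i(u+u',v+v')\big\}\\
&+\Delta_n\sum_{i=1}^{n-2}\chi^X_{i-1}(u)\,\chi^Y_{i+1}(v)\,\chi^X_{i+1}(u')\,\chi^Y_{i+2}(v')\\
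&+\Delta_n\sum_{i=1}^{n-2}\chi^X_{i-1}(u')\,\chi^Y_{i+1}(v')\,\chi^X_{i+1}(u)\,\chi^Y_{i+2}(v).
\end{aligned}
$$

**Remark 1.** Since $(1+e^{2t})/e^t=2\cosh t$, the two integrands are the functions $F$ of Feng et al. (2025, Theorems 1 and 2). The estimators $\tilde\Gamma_n$ are also theirs. The statements above therefore contain those two theorems in full.

## 4. Conclusion

Both fixed-span limit theorems for the realized joint Laplace transform follow from one Itô identity and one law of large numbers. Beyond the semimartingale property of the two spot variances, the argument uses no regularity in time of the coefficients. The long-span theorem of Feng et al. (2025) is a separate result, based on stationarity and mixing, and is not considered here.

## 5. Appendix: proofs

We use Itô's formula and the Doob, Burkholder–Davis–Gundy (BDG) and Kunita–Watanabe inequalities. Two other textbook facts are stated where they are needed.

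The two estimators are treated together. Let $m=2$ for Theorem 1 and $m=1$ for Theorem 2, and let $\mathcal I=\{1,1+m,1+2m,\dots\}\cap[1,n-1]$. We use the parameter $\theta=(\theta_X,\theta_Y)=(\sqrt{2u},\sqrt{2v})$, a change of variables that preserves the local uniform topology. The normalized error is
$$
G_n(\theta)=\Delta_n^{-1/2}\Big(m\Delta_n\sum_{i\in\mathcal I}\xi_i(u,v)-\mathcal L_T(u,v)\Big).
$$
Fix an arbitrary $a>0$, restrict $\theta$ to $[0,a]^2$, and assume $\Delta_n\le1$. Constants $C$ do not depend on $n$, $s$ or $\theta$, and $\|\cdot\|_4$ is the norm of $L^4(\mathbb P)$. We shall prove three statements.

**(a)** The sequence $(G_n)$ is tight in $\mathcal C([0,a]^2)$.

**(b)** For every bounded random variable $\zeta$ and finitely many points $\theta^j$ and reals $\lambda_j$,
$$
\mathbb E\Big[\zeta\, e^{\mathrm i\sum_j\lambda_jG_n(\theta^j)}\Big]\longrightarrow
\mathbb E\Big[\zeta\, e^{-\frac12\sum_{j,l}\lambda_j\lambda_l\Gamma(\theta^j,\theta^l)}\Big].
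$$

**(c)** $\tilde\Gamma_n\to\Gamma$ in probability.

These imply the theorems, because (a) and (b) give tightness and finite-dimensional convergence under every $\mathbb P(\,\cdot\mid\Omega_0)$. The limit process exists and has continuous paths, since $\Gamma$ is smooth in $(\theta,\theta')$ and, by (8) below, nonnegative definite.

**Lemma 1.** *It suffices to prove (a)–(c) when $J^X=J^Y=0$, the processes $b^X,b^Y,c$ are bounded, and $c=c_0+N+A$, where $N$ is a local martingale with $[N]_T$ bounded and $A$ has total variation bounded by a constant.*

*Proof.* Every semimartingale is the sum of its initial value, a local martingale with bounded jumps, and a process of finite variation (Jacod and Shiryaev, 2003, Proposition I.4.17). Write $c=c_0+N+A$ in this way. Let $\tau_k$ be the first time at which $|c_t|+\operatorname{tr}[N]_t+\int_0^t|dA|$ exceeds $k$. Then $\mathbb P(\tau_k\le T)\to0$ as $k\to\infty$.

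Replace $(b^Z,\sigma^Z,J^Z)$ by $(b^Z1_{\{|b^Z|\le k\}},\,\sigma^Z1_{[0,\tau_k)},\,0)$. The new variance $c1_{[0,\tau_k)}$ has the required form. Its martingale part is $N$ stopped at $\tau_k$. Its finite variation part follows $A$ before $\tau_k$ and makes one last, bounded, jump at $\tau_k$.

On $\{\tau_k>T\}$, the quantities $\mathcal L_T$ and $\Gamma$ are unchanged. We have $|\cos t-\cos t'|\le2(1\wedge|t-t'|)$, and $1\wedge|\cdot|$ is subadditive. Hence, on this event, $G_n$ and $\tilde\Gamma_n$ change by at most
$$
C\sum_{Z=X,Y}\Big\{\sum_{s\le T}\big(\sqrt{\Delta_n}\wedge|J^Z_s-J^Z_{s-}|\big)+\int_0^T|b^Z_s|\,1_{\{|b^Z_s|>k\}}\,ds\Big\},
$$
uniformly in the parameters, with $C$ independent of $k$. By dominated convergence, this tends to zero almost surely as $n\to\infty$ and then $k\to\infty$. Such a uniform approximation preserves (b) and (c). It preserves (a) by the modulus of continuity criterion for tightness. ∎

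From now on we assume the bounds of Lemma 1. Then $[c]_T$ is bounded. If $\sup_s|\varphi_s|\le\eta$ for a random variable $\eta$, then componentwise
$$
\Big\|\int_0^T\varphi\,dc\Big\|_4\le C\|\eta\|_4,\qquad \Big\|\int_0^T\varphi\,d[c]\Big\|_4\le C\|\eta\|_4 . \tag{1}
$$
The first bound is for predictable $\varphi$ and follows from BDG; the second is a pathwise estimate.

The Kunita–Watanabe inequality gives, pathwise, $|\int_0^T\varphi\,d[c,Z]|\le C(\int_0^T\varphi^2ds)^{1/2}$ for every bounded measurable $\varphi$. Therefore
$$
d[c,Z]_s=\kappa^Z_s\,ds,\qquad \int_0^T|\kappa^Z_s|^2\,ds\le C, \tag{2}
$$
for an $\mathbb R^2$-valued process $\kappa^Z$.

Extend $X$ and $Y$ so that they are constant before $0$ and after $T$. For $s$ in the cell $I_i=(t_{i-1},t_i]$, define the position in the cell and the rescaled path by
$$
r_s=\frac{s-t_{i-1}}{\Delta_n},\qquad z^Z_s(p)=\frac{Z_{t_{i-1}+p\Delta_n}-Z_{t_{i-1}}}{\sqrt{\Delta_n}},\quad -1\le p\le3 .
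$$
Thus $z_s=(z^X_s,z^Y_s)$ describes the prices on the window $[t_{i-2},t_{i+2}]$. With $\|\cdot\|$ the supremum norm, BDG gives
$$
\sup_s\mathbb E\|z_s\|^4\le C,\qquad \mathbb E\sup_s\big\|\sqrt{\Delta_n}\,z_s\big\|^4\le C . \tag{3}
$$

For $r\in[0,1]$, $\gamma\in\mathbb R_+^2$ and $z\in\mathcal C([-1,3];\mathbb R^2)$, put
$$
\begin{aligned}
\phi^X&=\theta_Xz^X(r), & w^X&=\big((1-r)u,\ v\big),\\
\phi^Y&=\theta_Yz^Y(r)-\theta_Xz^X(-1),\qquad & w^Y&=\big(0,\ (1-r)v\big),
\end{aligned}
$$
and
$$
H^Z=-\theta_Z\,e^{-w^Z\cdot\gamma}\sin\phi^Z .
$$
For a function $f(r,\gamma,z)$ we write $f_s=f(r_s,c_{s-},z_s)$. The processes $\phi^Z_s$ and $H^Z_s$ are left-continuous and involve no prices after time $s$, so they are predictable. Finally, let
$$
\Lambda^X=\bigcup_{i\in\mathcal I}I_i,\qquad \Lambda^Y=\bigcup_{i\in\mathcal I}I_{i+1}.
$$

**Lemma 2.** *For each $\theta$, almost surely,*
$$
G_n(\theta)=m\sum_{Z=X,Y}\int_{\Lambda^Z}H^Z_s\,\big\{\sigma^Z_s\,dW^Z_s+(b^Z_s-w^Z_s\cdot\kappa^Z_s)\,ds\big\}+R_n(\theta), \tag{4}
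$$
*where $\|R_n(\theta)\|_4\le C\sqrt{\Delta_n}$. Moreover, $\|G_n(\theta)-G_n(\theta')\|_4\le C|\theta-\theta'|$.*

*Proof.* Let $\psi(t)=(e^{-t}-1+t)/t^2$, a smooth function with $\psi(0)=1/2$. If $w$ is a deterministic affine function of time, Itô's formula reads
$$
d\big(e^{-w\cdot c}\big)=-e^{-w\cdot c}\,c\cdot dw+dQ(w),
$$
where
$$
dQ(w)=e^{-w\cdot c_-}\big\{-w\cdot dc+\psi\big(w\cdot(c-c_-)\big)\,w^\top d[c]\,w\big\}.
$$
The term with $\psi$ contains both the continuous second-order term and the jump correction.

Within a cell, $d\phi^Z=\theta_Z\,dZ/\sqrt{\Delta_n}$ and $-c\cdot dw^Z=\frac12\,d[\phi^Z]$. In the product rule, the term in $dw^Z$ therefore cancels the second-order term of $\cos\phi^Z$. What remains is
$$
d\big(e^{-w^Z\cdot c}\cos\phi^Z\big)=\Delta_n^{-1/2}H^Z\big(dZ-w^Z\cdot\kappa^Z\,ds\big)+\cos\phi^Z\,dQ(w^Z). \tag{5}
$$

Put $g=e^{-uc^X-vc^Y}$. As $r$ runs from $0$ to $1$ over $I_i$, the process in (5) with $Z=X$ moves from $g_{t_{i-1}}$ to $e^{-vc^Y_{t_i}}\chi^X_i(u)$. Over $I_{i+1}$, the process with $Z=Y$ moves from this same value to $\xi_i$. The two integrals of (5) thus add up to $\xi_i-g_{t_{i-1}}$.

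Next, the deterministic function $\ell_s=m\Delta_n\,\#\{i\in\mathcal I:t_{i-1}\ge s\}-(T-s)$ satisfies $|\ell_s|\le4\Delta_n$ on $[0,T]$. Integration by parts gives
$$
m\Delta_n\sum_{i\in\mathcal I}g_{t_{i-1}}-\int_0^Tg_s\,ds=\ell_0g_0+\int_0^T\ell_s\,dg_s ,
$$
and $dg=dQ(w^0)$ for the constant vector $w^0=(u,v)$. Summing over $i\in\mathcal I$ proves (4), with
$$
R_n=m\sqrt{\Delta_n}\sum_Z\int_{\Lambda^Z}\cos\phi^Z\,dQ(w^Z)+\Delta_n^{-1/2}\Big(\ell_0g_0+\int_0^T\ell\,dQ(w^0)\Big).
$$

This remainder consists of $\Delta_n^{-1/2}\ell_0g_0$ and of integrals against $dc$ and $d[c]$. That term and all the integrands are bounded by $C\sqrt{\Delta_n}$. Their gradients in $\theta$ are bounded by $C\sqrt{\Delta_n}\,(1+\sup_s\|z_s\|)$. By (1) and (3),
$$
\|R_n(\theta)\|_4\le C\sqrt{\Delta_n},\qquad \|R_n(\theta)-R_n(\theta')\|_4\le C|\theta-\theta'| .
$$

For the sum in (4), apply BDG to the $dW^Z$ part, and Cauchy–Schwarz with (2) to the $ds$ part. The fourth moment of its increment between $\theta$ and $\theta'$ is at most
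$$
C\sum_Z\mathbb E\Big(\int_0^T|H^Z_s(\theta)-H^Z_s(\theta')|^2\,ds\Big)^2\le C|\theta-\theta'|^4 ,
$$
by (3) and the bound $|\nabla_\theta H^Z_s|\le C(1+\|z_s\|)$. ∎

Write $(\sigma^XdW^X,\sigma^YdW^Y)^\top=\Sigma\,dB$, where
$$
\Sigma=\begin{pmatrix}\sigma^X&0\\ \rho\,\sigma^Y&\sqrt{1-\rho^2}\,\sigma^Y\end{pmatrix}.
$$
Let $\tilde B$ be a two-sided planar Brownian motion on $[-1,3]$ with $\tilde B_0=0$, defined on an auxiliary space with expectation $\tilde{\mathbb E}$.

**Lemma 3.** *Let $f(r,\gamma,z)$ be bounded, continuous, and Lipschitz in $(\gamma,z)$ uniformly in $r$. Define its average by $\bar f_s=\int_0^1\tilde{\mathbb E}f(r,c_s,\Sigma_s\tilde B)\,dr$. For $Z=X,Y$ and every measurable process $h$ with $\mathbb E\int_0^T|h_s|\,ds<\infty$,*
$$
m\int_{\Lambda^Z}h_sf_s\,ds\longrightarrow\int_0^Th_s\bar f_s\,ds\qquad\text{in }L^1(\mathbb P). \tag{6}
$$
*In particular, the limit is zero if $f$ is odd in $z$.*

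*Proof.* The drift contributes at most $C\sqrt{\Delta_n}$ to $z_s$, so we may discard it. Now regard $h$, $c$ and $\Sigma$ as three unrelated processes, with $z_s$ built from $\int\Sigma\,dB$.

Suppose that they are replaced by $h'$, $c'$ and $\Sigma'$, with $h'$ bounded. Each cell lies in at most four windows, so Doob's inequality gives
$$
\mathbb E\int_0^T\|z_s-z_s'\|^2\,ds\le C\,\mathbb E\int_0^T|\Sigma_s-\Sigma_s'|^2\,ds .
$$
Hence, uniformly in $n$, each side of (6) changes in $L^1(\mathbb P)$ by at most
$$
C\|h-h'\|_{L^1}+C\|h'\|_{L^\infty}\big(\|c-c'\|_{L^2}+\|\Sigma-\Sigma'\|_{L^2}\big),
$$
where the norms refer to $\mathbb P\otimes ds$. This can be made arbitrarily small by choosing first a bounded step process $h'$, and then bounded adapted step processes $c'\in\mathbb R^2_+$ and $\Sigma'$.

We may therefore assume that $h$, $c$ and $\Sigma$ are bounded and constant in time on each interval $(\alpha,\beta]$ of a fixed deterministic partition, the values $\gamma$ of $c$ and $S$ of $\Sigma$ being $\mathcal F_\alpha$-measurable. Then
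$$
m\int_{\Lambda^Z\cap(\alpha,\beta]}f_s\,ds=m\Delta_n\sum_i\int_0^1f(r,\gamma,SB^i)\,dr+O(\Delta_n).
$$
Here the sum runs over the cells $I_i\subset\Lambda^Z$ whose windows lie in $[\alpha,\beta]$, and $B^i$ is the rescaled path of $B$ on the $i$-th window.

The sum has $(\beta-\alpha)/(m\Delta_n)+O(1)$ bounded terms. Given $\mathcal F_\alpha$, each term has mean $\bar f_\beta$, and two terms are independent when their indices differ by at least four. The right side thus converges in $L^2$ to $(\beta-\alpha)\bar f_\beta$. Multiplying by the value of $h$ and summing over the partition gives (6). ∎

**Lemma 4** (after Rootzén, 1980). *Let $K^n$ be uniformly bounded predictable $\mathbb R^2$-valued processes, and let $M^n=\int K^n\cdot dB$. Suppose that, in probability, $\int_0^tK^n_s\,ds\to0$ for each $t\le T$ and $\int_0^T|K^n_s|^2ds\to\Xi$. Then $\mathbb E[\zeta e^{\mathrm iM^n_T}]\to\mathbb E[\zeta e^{-\Xi/2}]$ for every bounded random variable $\zeta$.*

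*Proof.* The processes $\mathcal E^n=\exp(\mathrm iM^n+\frac12[M^n])$ are uniformly bounded and satisfy
$$
\mathcal E^n_t=1+\mathrm i\int_0^t\mathcal E^n_sK^n_s\cdot dB_s .
$$
In particular, $\mathbb E|\mathcal E^n_t-\mathcal E^n_s|^2\le C|t-s|$. Replacing $\mathcal E^n$ by its values on a fixed grid of mesh $\varepsilon$ therefore changes $\int_\alpha^\beta\mathcal E^nK^n\,ds$ by at most $C\sqrt\varepsilon$ in $L^1$. After this replacement, the integral tends to zero in $L^1$ by the first hypothesis and boundedness. Hence $\int_\alpha^\beta\mathcal E^nK^n\,ds\to0$ in $L^1$ for all $\alpha<\beta$.

Bounded step processes are dense in $L^2(\mathbb P\otimes ds)$, so $\mathcal E^nK^n\to0$ weakly in that space. The Itô integral is a linear isometry and so preserves weak convergence. Thus $\mathcal E^n_T\to1$ weakly in $L^2(\mathbb P)$, and by the second hypothesis
$$
\mathbb E\big[\zeta e^{\mathrm iM^n_T}\big]=\mathbb E\big[\zeta e^{-\Xi/2}\mathcal E^n_T\big]+o(1)\longrightarrow\mathbb E\big[\zeta e^{-\Xi/2}\big].\qquad∎
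$$

We now prove the theorems. Steps 1–3 below hold for both values of $m$.

**Proof of Theorem 1.**

*Step 1: tightness.* By Kolmogorov's criterion (Kallenberg, 2002, Corollary 16.9), continuous processes on a $d$-dimensional cube are tight if they are tight at one point and some fixed absolute moment of their increments is at most $C|\theta-\theta'|^{d+\varepsilon}$, with $\varepsilon>0$. Here $d=2$ and $G_n(0)=\ell_0/\sqrt{\Delta_n}\to0$, while Lemma 2 bounds the fourth moment by $C|\theta-\theta'|^4$. This proves (a).

*Step 2: reduction to the covariance.* The functions $H^Z$ and $H^Zw^Z$ satisfy the hypotheses of Lemma 3 and are odd in $z$. Taking for $h$ the drift $b^Z$ and the components of $\kappa^Z$, we see that the $ds$ integral in (4) tends to zero. Hence
$$
G_n(\theta)=\int_0^TK^n_s(\theta)\cdot dB_s+o_{\mathbb P}(1),\qquad
K^n=m\,\Sigma^\top\begin{pmatrix}1_{\Lambda^X}H^X\\ 1_{\Lambda^Y}H^Y\end{pmatrix}. \tag{7}
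$$
The processes $K^n$ are uniformly bounded. They may be taken predictable, after a change on a $\mathbb P\otimes ds$-null set. Taking for $h$ the entries of $\Sigma1_{[0,t]}$, we also get $\int_0^tK^n_s\,ds\to0$.

By Lemma 4, applied to $\sum_j\lambda_jK^n(\theta^j)$, statement (b) follows once we show that, in probability,
$$
\int_0^TK^n_s(\theta)\cdot K^n_s(\theta')\,ds
=\sum_{Z,Z'}m^2\int_{\Lambda^Z\cap\Lambda^{Z'}}(\Sigma_s\Sigma_s^\top)_{ZZ'}\,H^Z_s(\theta)H^{Z'}_s(\theta')\,ds\longrightarrow\Gamma(\theta,\theta'). \tag{8}
$$

*Step 3: Gaussian averages.* If $(\phi,\phi')$ is centered Gaussian and $q=\operatorname{Cov}(\phi,\phi')$, the product-to-sum formulas give
$$
\begin{aligned}
\tilde{\mathbb E}[\sin\phi\sin\phi']&=e^{-(\operatorname{Var}\phi+\operatorname{Var}\phi')/2}\sinh q,\\
\tilde{\mathbb E}[\cos\phi\cos\phi']&=e^{-(\operatorname{Var}\phi+\operatorname{Var}\phi')/2}\cosh q .
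\end{aligned}\tag{9}
$$
Take $z=\Sigma_s\tilde B$. For both values of $Z$ and all $r$, we have $\frac12\operatorname{Var}\phi^Z(\theta)+w^Z(\theta)\cdot c_s=x^2+y^2$. The covariances $q_{ZZ'}(r)=\operatorname{Cov}(\phi^Z(\theta),\phi^{Z'}(\theta'))$ are
$$
q_{XX}=2x\bar x\,r,\qquad q_{YY}=2x\bar x+2y\bar y\,r,\qquad q_{XY}=2x\bar y\rho_s\,r,\qquad q_{YX}=2\bar xy\rho_s\,r .
$$
In each case $dq_{ZZ'}/dr=\theta_Z\theta'_{Z'}(\Sigma_s\Sigma_s^\top)_{ZZ'}$. So, for $f=H^Z(\theta)H^{Z'}(\theta')$,
$$
(\Sigma_s\Sigma_s^\top)_{ZZ'}\,\bar f_s=D\int_0^1\sinh q_{ZZ'}(r)\,dq_{ZZ'}(r)=D\,\{\cosh q_{ZZ'}(1)-\cosh q_{ZZ'}(0)\}. \tag{10}
$$
The two diagonal cases add up to $D\{\cosh(2x\bar x+2y\bar y)-1\}$.

For $s\in I_i$ we have $\xi_i(u,v)=\cos\big(\theta_Xz^X_s(1)+\theta_Y(z^Y_s(2)-z^Y_s(1))\big)$, a bounded Lipschitz function of $z_s$. Lemma 3 with $h=1$ and $Z=X$, together with (9), gives
$$
\begin{aligned}
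m\Delta_n\sum_{i\in\mathcal I}\xi_i(u,v)\,\xi_i(u',v')&\longrightarrow\int_0^TD\cosh(2x\bar x+2y\bar y)\,ds,\\
m\Delta_n\sum_{i\in\mathcal I}\xi_i(u+u',v+v')&\longrightarrow\int_0^TD\,ds .
\end{aligned}\tag{11}
$$

*Step 4: the case $m=2$.* The sets $\Lambda^X$ and $\Lambda^Y$ are disjoint, so only the diagonal terms occur in (8). By Lemma 3 and (10), their sum converges to
$$
2\int_0^TD\,\{\cosh(2x\bar x+2y\bar y)-1\}\,ds=\Gamma .
$$
This proves (b). The estimator $\tilde\Gamma_n$ is twice the difference of the left sides of (11), which proves (c). ∎

**Proof of Theorem 2.** Apply Steps 1–3 with $m=1$. Step 1 gives (a).

Every set $\Lambda^Z\cap\Lambda^{Z'}$ now covers $[0,T]$ up to a set of measure at most $3\Delta_n$. The integrands in (8) are bounded, so Lemma 3 applies to all four terms. By (10), their sum converges to
$$
\int_0^TD\,\Big\{\big(\cosh(2x\bar x+2y\bar y)-1\big)+\big(\cosh(2x\bar y\rho_s)-1\big)+\big(\cosh(2\bar xy\rho_s)-1\big)\Big\}\,ds=\Gamma .
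$$
This proves (8), and hence (b).

By (11), the first line of $\tilde\Gamma_n$ converges to $\int_0^TD\{\cosh(2x\bar x+2y\bar y)-3\}\,ds$.

The $i$-th summand in the second line is a bounded Lipschitz function of $z_s$ for $s\in I_i$. Its four factors involve the increments of $z_s$ over $[-1,0]$, $[1,2]$, $[1,2]$ and $[2,3]$. By the independence of Brownian increments and (9), its average is
$$
e^{-x^2}\cdot e^{-y^2-\bar x^2}\cosh(2\bar xy\rho_s)\cdot e^{-\bar y^2}=D\cosh(2\bar xy\rho_s).
$$
Ending the sum at $n-2$ instead of $n-1$ costs at most $\Delta_n$. Lemma 3 therefore shows that the second line converges to $\int_0^TD\cosh(2\bar xy\rho_s)\,ds$. Exchanging $(u,v)$ and $(u',v')$ shows that the third line converges to $\int_0^TD\cosh(2x\bar y\rho_s)\,ds$. The three limits add up to $\Gamma$, which proves (c). ∎
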